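# The smallest solution of the dual quaternion matrix equations $AX=B$, $XC=D$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find necessary and sufficient conditions for the dual quaternion system $AX=B$, $XC=D$ to have a solution of norm at most $\rho$. The norm is the operator norm induced by the Euclidean norm of dual vectors. The least norm turns out to be the supremum of the least norms of the subsystems $uAX=uB$, $XCv=Dv$, where $u$ is one row and $v$ is one column. As applications we obtain a sharp dimension-free estimate, a criterion for $\eta$-Hermitian solutions of bounded norm, and a solvability criterion for operators whose ranges need not be closed. Every solution formula that is linear in $(B,D)$ misses the least norm by a factor of order $\log n$ in the worst case, and the solution of least Frobenius norm does no worse. Finally, let the dual numbers be replaced by a finite-dimensional commutative real algebra $\mathbb R\oplus\mathfrak m$ with $\mathfrak m$ nilpotent. Then a bounded number of rows and columns determines the least norm up to a constant if and only if $\mathfrak m^2=0$.

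## 1. Introduction

Dual quaternions go back to Clifford [3]. They encode rigid motions, and linear equations over them arise in problems such as hand-eye calibration [4]. One of the basic systems of linear matrix equations is

$$AX=B,\qquad XC=D. \tag{1.1}$$

Over a field it is consistent exactly when each equation is consistent and $AD=BC$. Its Hermitian solutions and its solutions of least rank were studied by Khatri and Mitra [10] and by Mitra [12]. Xie and Wang [16] solved (1.1) over the dual quaternions by means of ranks and Moore–Penrose inverses. Their criterion contains an additional condition on the matrix

$$E=B_1C_1-A_1D_1,$$

which would be the coefficient of $\epsilon^2$ in $BC-AD$ if $\epsilon^2$ were not zero. Larger systems have since been solved by the same tools; see [15] and the references there. These criteria decide whether a solution exists. We ask how large a solution has to be, and what part $E$ plays in the answer.

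For ordinary matrices the answer follows from the theorems of Douglas [7], Parrott [13] and Davis, Kahan and Weinberger [6]. The least spectral norm of a common solution is the larger of the least norms for the two separate equations. Over the dual quaternions this fails by an arbitrarily large factor (Remark 3.3).

For complex entries, our question is a two-sided Carathéodory–Fejér problem with a double node at the origin. The theory of Ball, Gohberg and Rodman [2], revisited in [1], solves such problems when an extra coupling matrix $\Gamma$ is prescribed. System (1.1) does not determine $\Gamma$, so that theory leaves a search among the solutions of a singular Sylvester equation. Our main theorem eliminates $\Gamma$. What remains is one explicit inequality involving $E$, tested on one row and one column. To our knowledge this criterion is new even for dual real and dual complex matrices.

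Section 2 defines the norm and collects three lemmas. Section 3 proves the criterion and its applications. Section 4 establishes two limitations, one on linear solution formulas and one on infinitesimals of higher order. Section 5 gives a numerical example, and Section 6 concludes.

We write $\mathbb H$ for the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$, and $\mathbb{DQ}=\mathbb H+\mathbb H\epsilon$, where $\epsilon$ is central and $\epsilon^2=0$. For a quaternion matrix $M$, the symbols $M^*$ and $M^\dagger$ denote the conjugate transpose and the Moore–Penrose inverse, and $\|M\|$, $\|M\|_F$, $\|M\|_1$ denote the spectral, Frobenius and trace norms. A contraction is a matrix of spectral norm at most $1$. The Euclidean norm of a quaternion vector $x$ is $|x|$.

## 2. Preliminary

We first fix the norm, and then state the facts about quaternion matrices that the proofs need.

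### 2.1. The norm of a dual quaternion matrix

Subscripts $0$ and $1$ denote standard and infinitesimal parts, so that $X=X_0+X_1\epsilon$. For a dual vector put $|x|^2=|x_0|^2+|x_1|^2$. For a matrix $X$, a row $u$ and a column $v$, put

$$\widehat X=\begin{bmatrix}X_0&0\\X_1&X_0\end{bmatrix},\qquad \vec u=\begin{bmatrix}u_1&u_0\end{bmatrix},\qquad \vec v=\begin{bmatrix}v_0\\v_1\end{bmatrix},\qquad J=\begin{bmatrix}0&0\\I&0\end{bmatrix}.$$

Then $\overrightarrow{uX}=\vec u\widehat X$ and $\overrightarrow{Xv}=\widehat X\vec v$. Multiplication by $\epsilon$ corresponds to multiplication by $J$, taken of the appropriate size.

**Definition 2.1.** The norm of $X$ is $\|X\|=\|\widehat X\|$. We denote by $\mu=\mu(A,B,C,D)$ the least norm of a solution of (1.1), with $\mu=\infty$ if there is none.

Thus $\|X\|$ is the operator norm of $X$ on dual columns, and also on dual rows. It is a real number, unlike the dual-valued norms also used in the literature. It lies between $\max(\|X_0\|,\|X_1\|)$ and $\|X_0\|+\|X_1\|$.

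As in [16], for $\eta\in\{\mathbf i,\mathbf j,\mathbf k\}$ we put $X^{\eta*}=-\eta X^*\eta$, and call $X$ $\eta$-Hermitian if $X^{\eta*}=X$. This involution reverses products and preserves the norm.

### 2.2. Three lemmas on quaternion matrices

**Lemma 2.2** ([6, 7, 13]). *For quaternion matrices, (1.1) has a contractive solution if and only if $AD=BC$, $|xB|\le|xA|$ for all rows $x$, and $|Dy|\le|Cy|$ for all columns $y$.*

Over $\mathbb C$, Douglas's lemma solves each equation by a contraction. The identity $AD=BC$ says that the rows and columns so prescribed agree where they overlap, and Parrott's theorem supplies the missing corner. The quaternion case follows by passing to the complex representation and averaging a solution with its image under the quaternionic structure.

**Lemma 2.3.** *If $\begin{bmatrix}R&0\\Z&S\end{bmatrix}$ is a contraction, then for all rows $x$ and columns $y$,*
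$$|xZy|\le(|x|^2-|xS|^2)^{1/2}(|y|^2-|Ry|^2)^{1/2}.$$

*Proof.* Multiply the contraction by the row $[(Ry)^*\ \ x]$ and by the column with blocks $y$ and $(xS)^*$. The real part of the product is at most half the sum of their squared norms. This gives
$$2\operatorname{Re}(xZy)\le(|x|^2-|xS|^2)+(|y|^2-|Ry|^2).$$
Replace $(x,y)$ by $(|\lambda|^{-1}x,\,y\lambda)$ and optimize over nonzero $\lambda\in\mathbb H$. ∎

The next lemma is known for complex scalars; see [8]. We prove it over $\mathbb H$ by the simultaneous factorization argument of Pisier and Shlyakhtenko [14, Proposition 1.7].

**Lemma 2.4.** *Suppose that $|x\Omega y|\le|xP_1||Q_1y|+|xP_2||Q_2y|$ for all rows $x$ and columns $y$. Then $\Omega=P_1K_1Q_1+P_2K_2Q_2$ for some contractions $K_1,K_2$.*

*Proof.* We may assume that each $P_i$ has full row rank and each $Q_i$ has full column rank. Indeed, one can append a block $\delta I$ to each of them and let $\delta\to0$, using compactness of the set of contractions.

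The matrices $P_1K_1Q_1+P_2K_2Q_2$ form a compact convex set. By separation, it suffices to prove that for every $Z\neq0$,
$$\operatorname{Re}\operatorname{tr}(\Omega Z)\le\|Q_1ZP_1\|_1+\|Q_2ZP_2\|_1. \tag{2.1}$$

Take a full-rank factorization $Z=YX$. Then $(Q_iY)(XP_i)$ is a full-rank factorization of $Q_iZP_i$. Comparing it with the one given by the singular value decomposition, we find an invertible $G_i$ with
$$\|Q_iYG_i\|_F^2=\|G_i^{-1}XP_i\|_F^2=\|Q_iZP_i\|_1 .$$
These equalities persist when $G_i$ is multiplied on the right by a unitary matrix. By the singular value decomposition of $G_1^{-1}G_2$, we may therefore assume $G_2=G_1\operatorname{diag}(\lambda_j)$ with $\lambda_j>0$.

Let $y_j$ be the columns of $YG_1$ and $x_j$ the rows of $G_1^{-1}X$. For $G_2$ the corresponding vectors are $\lambda_jy_j$ and $\lambda_j^{-1}x_j$. The Cauchy–Schwarz inequality now gives
$$\sum_j|x_jP_i||Q_iy_j|\le\|Q_iZP_i\|_1\qquad(i=1,2).$$
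Since $\operatorname{Re}\operatorname{tr}(\Omega Z)=\sum_j\operatorname{Re}(x_j\Omega y_j)$, inequality (2.1) follows. ∎

## 3. The smallest solution of (1.1) and its applications

**Theorem 3.1.** *Let $A\in\mathbb{DQ}^{m\times n}$, $B\in\mathbb{DQ}^{m\times k}$, $C\in\mathbb{DQ}^{k\times l}$, $D\in\mathbb{DQ}^{n\times l}$ and $\rho>0$. For $u\in\mathbb{DQ}^{1\times m}$ and $v\in\mathbb{DQ}^{l\times1}$, set*
$$p(u)=\big(\rho^2|uA|^2-|uB|^2\big)^{1/2},\qquad q(v)=\big(\rho^2|Cv|^2-|Dv|^2\big)^{1/2},$$
$$\omega(u,v)=(uB)_1(Cv)_1-(uA)_1(Dv)_1 .$$
*Then the following statements are equivalent.*

1. *System (1.1) has a solution with $\|X\|\le\rho$.*
2. *$AD=BC$, and for all $u$ and $v$,*
$$|uB|\le\rho|uA|,\qquad|Dv|\le\rho|Cv|, \tag{3.1}$$
$$\rho\,|\omega(u,v)|\le p(u\epsilon)\,q(v)+p(u)\,q(v\epsilon). \tag{3.2}$$
3. *For all $u$ and $v$, the system $uAX=uB$, $XCv=Dv$ has a solution with $\|X\|\le\rho$.*

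*In particular, $\mu(A,B,C,D)=\sup_{u,v}\mu(uA,uB,Cv,Dv)$.*

*Proof.* Dividing $B$, $D$ and $X$ by $\rho$, we may assume $\rho=1$. The implication $(1)\Rightarrow(3)$ is clear.

**Part 1.** $(3)\Rightarrow(2)$. Put $a=uA$, $b=uB$, $c=Cv$, $d=Dv$, and let $aX=b$, $Xc=d$ with $\|X\|\le1$. Then (3.1) holds and $u(AD-BC)v=ad-bc=0$. Since $u$ and $v$ are arbitrary, $AD=BC$. Substituting $b_1=a_0X_1+a_1X_0$ and $d_1=X_0c_1+X_1c_0$ gives
$$\omega(u,v)=a_0X_1c_1-a_1X_1c_0. \tag{3.3}$$

By Lemma 2.2 there is an $X_2$ for which
$$\begin{bmatrix}X_0&0&0\\X_1&X_0&0\\X_2&X_1&X_0\end{bmatrix}$$
is a contraction, because its first two block rows and its last two block columns are contractions. Apply Lemma 2.3 to it twice. First take $(R,S)=(\widehat X,X_0)$ with $x=a_0$, $y=\vec c$. Then take $(R,S)=(X_0,\widehat X)$ with $x=\vec a$, $y=c_0$. We obtain
$$|a_0X_2c_0+a_0X_1c_1|\le p(u\epsilon)q(v),\qquad |a_1X_1c_0+a_0X_2c_0|\le p(u)q(v\epsilon).$$
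The difference of the two quaternions on the left is (3.3), so (3.2) holds.

**Part 2.** $(2)\Rightarrow(1)$. We first construct the coupling matrix. Since $AD=BC$, we can put
$$G=B_1C_0-A_1D_0=A_0D_1-B_0C_1 .$$
Expanding $\omega$ gives
$$\omega(u,v)=u_0Ev_0+u_0Gv_1-u_1Gv_0=\vec u\,\Omega\,\vec v,\qquad \Omega=\begin{bmatrix}-G&0\\E&G\end{bmatrix}.$$
Note that $J\Omega+\Omega J=0$. By (3.1), the matrices
$$P=(\widehat A\widehat A^*-\widehat B\widehat B^*)^{1/2},\qquad Q=(\widehat C^*\widehat C-\widehat D^*\widehat D)^{1/2}$$
exist, and $p(u)=|\vec uP|$, $q(v)=|Q\vec v|$. By (3.2) and Lemma 2.4 there are contractions $K_1,K_2$ with
$$\Omega=JPK_1Q-PK_2QJ .$$
Since $J^2=0$, the identity $J\Omega+\Omega J=0$ becomes $JPK_1QJ=JPK_2QJ$. Lemma 2.2 therefore gives a single contraction $K$ with $JPK=JPK_1$ and $KQJ=K_2QJ$. Hence $\Gamma=PKQ$ satisfies
$$J\Gamma-\Gamma J=\Omega. \tag{3.4}$$

The rest is an adaptation of the usual realization argument of interpolation theory. Define
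$$S=\begin{bmatrix}P&0\end{bmatrix}=\begin{bmatrix}S_0\\S_1\end{bmatrix},\qquad T=\begin{bmatrix}K\\(I-K^*K)^{1/2}\end{bmatrix}Q=\begin{bmatrix}T_1&T_0\end{bmatrix},$$
where each $S_i$ has $m$ rows and each $T_i$ has $l$ columns. Then $|\vec uS|=p(u)$, $|T\vec v|=q(v)$ and $ST=\Gamma$. Equation (3.4) reads
$$S_0T_0=G,\qquad S_0T_1-S_1T_0=E. \tag{3.5}$$

Consider the following system over $\mathbb H$:
$$\begin{bmatrix}A_0&0\\A_1&S_0\end{bmatrix}Y=\begin{bmatrix}B_0&S_0\\B_1&S_1\end{bmatrix},\qquad Y\begin{bmatrix}C_0&C_1\\0&T_0\end{bmatrix}=\begin{bmatrix}D_0&D_1\\T_0&T_1\end{bmatrix}. \tag{3.6}$$
We check the three conditions of Lemma 2.2. The compatibility condition is
$$\begin{bmatrix}A_0D_0&A_0D_1\\A_1D_0+S_0T_0&A_1D_1+S_0T_1\end{bmatrix}=\begin{bmatrix}B_0C_0&B_0C_1+S_0T_0\\B_1C_0&B_1C_1+S_1T_0\end{bmatrix},$$
which holds by (3.5) and $A_0D_0=B_0C_0$. Multiplying the two given matrices of the first equation by $\vec u$ yields rows of squared norms
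$$|(uA)_1|^2+p(u\epsilon)^2\qquad\text{and}\qquad|(uB)_1|^2+p(u)^2 .$$
These are equal by the definition of $p$. For the second equation, the column with blocks $v_1,v_0$ likewise yields the equal numbers $|(Cv)_1|^2+q(v\epsilon)^2$ and $|(Dv)_1|^2+q(v)^2$.

So (3.6) has a contractive solution $Y=\begin{bmatrix}X_0&F\\H&*\end{bmatrix}$. Put $X_1=FH$. From (3.6) we read off
$$A_0X_0=B_0,\qquad A_0F=S_0,\qquad A_1X_0+S_0H=B_1,$$
$$X_0C_0=D_0,\qquad HC_0=T_0,\qquad X_0C_1+FT_0=D_1.$$
Thus $X=X_0+X_1\epsilon$ solves (1.1). Finally,
$$\widehat X=\begin{bmatrix}I&0&0\\0&F&X_0\end{bmatrix}\begin{bmatrix}X_0&0\\H&0\\0&I\end{bmatrix}$$
is a product of two contractions. ∎

The first application estimates $\mu$ by three constants that do not involve $\rho$.

**Corollary 3.2.** *Assume $AD=BC$. Let $\alpha,\beta,\gamma\in[0,\infty]$ be the least constants such that, for all $u$ and $v$,*
$$|uB|\le\alpha|uA|,\qquad|Dv|\le\beta|Cv|,$$
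$$|\omega(u,v)|\le\gamma\big(|(uA)_0||(Cv)_1|+|(uA)_1||(Cv)_0|\big).$$
*Then (1.1) is consistent if and only if all three are finite, and in that case*
$$\max(\alpha,\beta,\gamma)\le\mu\le\left\|\begin{bmatrix}\alpha&0\\\gamma&\beta\end{bmatrix}\right\|\le\frac{1+\sqrt5}2\max(\alpha,\beta,\gamma).$$
*The constant $(1+\sqrt5)/2$ is best possible.*

*Proof.* Any solution $X$ satisfies $\alpha,\beta\le\|X\|$, and (3.3) gives $\gamma\le\|X_1\|\le\|X\|$.

Conversely, let the constants be finite, and let $\rho$ be the norm of the displayed $2\times2$ matrix. If $\rho=0$, then $X=0$ is a solution. Otherwise $\rho\ge\alpha,\beta$ and
$$\rho^2\gamma^2=(\rho^2-\alpha^2)(\rho^2-\beta^2).$$
Since $p(u)\ge(\rho^2-\alpha^2)^{1/2}|uA|$ and $q(v)\ge(\rho^2-\beta^2)^{1/2}|Cv|$, inequality (3.2) holds. So $\mu\le\rho$. The last inequality follows by replacing $\alpha,\beta,\gamma$ with their maximum.

For sharpness take $s>0$ and
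$$A=\begin{bmatrix}1&s\epsilon\end{bmatrix},\qquad B=1+\epsilon,\qquad C=\epsilon,\qquad D=\begin{bmatrix}\epsilon&0\end{bmatrix}^T .$$
Every solution has first entry $1+\epsilon$, and $[1+\epsilon\ \ 0]^T$ is a solution. So $\mu=(1+\sqrt5)/2$ and $\gamma\le1$. Also $\beta=1$, and $\alpha\le(1+s^{-2})^{1/2}$ because $[1\ \ s^{-1}]^T$ solves $AX=B$. Let $s\to\infty$. ∎

**Remark 3.3.** By Theorem 3.1, $\alpha$ and $\beta$ are the least norms for the two separate equations. They do not control $\mu$. With $A$ and $C$ as in the last example, $B=\epsilon$ and $D=0$, we have $\alpha\le1/s$, $\beta=0$ and $\mu=1$. The constant $\gamma$ is the quantitative form of the additional condition in [16, Theorem 3.1]. Given the other conditions there, that condition says that $xEy=0$ whenever $xA_0=0$ and $C_0y=0$.

For $\eta$-Hermitian solutions a single row suffices. Unlike [16, Corollary 3.3], the next result does not assume that $B$ is $\eta$-Hermitian.

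**Corollary 3.4.** *Let $A,B\in\mathbb{DQ}^{m\times n}$ and $\rho>0$. Define $p$ and $\omega$ as in Theorem 3.1, with $C=A^{\eta*}$ and $D=B^{\eta*}$. Then the following statements are equivalent.*

1. *$AX=B$ has an $\eta$-Hermitian solution with $\|X\|\le\rho$.*
2. *$AB^{\eta*}=BA^{\eta*}$, and every row $u$ satisfies $|uB|\le\rho|uA|$ and $\rho|\omega(u,u^{\eta*})|\le2p(u)p(u\epsilon)$.*
3. *For every row $u$, the equation $uAX=uB$ has an $\eta$-Hermitian solution with $\|X\|\le\rho$.*

*Proof.* An $\eta$-Hermitian solution of $AX=B$ solves (1.1). Conversely, if $X$ solves (1.1), then $(X+X^{\eta*})/2$ is an $\eta$-Hermitian solution of no larger norm. Note also that $q(w^{\eta*})=p(w)$.

The implication $(1)\Rightarrow(3)$ is clear. Assume (3). Theorem 3.1, applied to each row, gives the inequalities in (2) and the identity $u(AB^{\eta*}-BA^{\eta*})u^{\eta*}=0$. Both parts of
$$(AB^{\eta*}-BA^{\eta*})\eta=A\eta B^*-B\eta A^*$$
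are Hermitian quaternion matrices. Their quadratic forms vanish, so they are zero. This proves (2).

Assume (2). The expression
$$h(u,w)=\omega(u,w^{\eta*})\eta=(uB)_1\eta(wA)_1^*-(uA)_1\eta(wB)_1^*$$
is a Hermitian form in $\vec u,\vec w$. For $t>0$ put $f_t(u)^2=t\,p(u\epsilon)^2+t^{-1}p(u)^2$. Then $\rho|h(u,u)|\le f_t(u)^2$, and polarization gives $\rho|h(u,w)|\le f_t(u)f_t(w)$. The infimum of the right side over $t$ is $p(u\epsilon)p(w)+p(u)p(w\epsilon)$. This is (3.2), and (1) follows. ∎

**Corollary 3.5.** *Theorem 3.1 and Corollary 3.2 remain true when the parts of $A,B,C,D,X$ are bounded operators between quaternion Hilbert spaces, and rows are pairs of bounded linear functionals. No range is assumed closed.*

*Proof.* Fix finitely many rows $u$ and columns $v$. The parts of the corresponding $uA,uB,Cv,Dv$ are supported on finite-dimensional subspaces. Compressing $X$ to these subspaces, or extending it by zero, identifies the existence of a solution of norm at most $\rho$ for this subsystem with the same question for a matrix system. This proves $(3)\Rightarrow(2)$, and shows that (2) gives such a solution for every finite subsystem.

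These solutions form closed subsets of the ball $\|X\|\le\rho$, which is compact in the weak operator topology. The subsets have the finite intersection property, so they have a common point. The proof of Corollary 3.2 is unchanged. ∎

The kernel condition in Remark 3.3 is not enough for operators. Take $\Delta=\operatorname{diag}(1,\frac12,\frac13,\dots)$, $A=[\Delta\ \ I\epsilon]$, $B=C=I\epsilon$ and $D=0$. Each equation is solvable, $AD=BC$, and $A_0$ has dense range. Yet a common solution would provide a bounded right inverse of $\Delta$.

## 4. Two limitations

### 4.1. Linear solution formulas

Fix $A$ and $C$. A *linear rule* is a real-linear map $\Phi$ that assigns a solution of (1.1) to each pair $(B,D)$ for which one exists. Its *loss* is the least $\kappa$ such that $\|\Phi(B,D)\|\le\kappa\,\mu(A,B,C,D)$ for all such pairs.

A Moore–Penrose formula like that of [16], with its free matrices set to zero, is a linear rule. Over $\mathbb H$ the rule $A^\dagger B+(I-A^\dagger A)DC^\dagger$ has loss at most $\sqrt2$. No such bound exists over $\mathbb{DQ}$.

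We use the theorem of Kwapień and Pełczyński [11] that triangular truncation on real $N\times N$ matrices has norm at least $c\log N$ for the spectral norm, with $c>0$ absolute. The multiplier estimates in Part 1 below are of a standard type; compare [5].

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

1. *For all $A\in\mathbb{DQ}^{m\times n}$ and $C\in\mathbb{DQ}^{k\times l}$, the linear rule that minimizes $\|X_0\|_F^2+\|X_1\|_F^2$ has loss at most $c_1\log(2n)$.*
2. *For every $N\ge2$ there are $A\in\mathbb{DQ}^{N\times2N}$ and $C\in\mathbb{DQ}^{2N\times N}$ for which every linear rule has loss at least $c_2\log N$.*

*Proof.* For quaternion matrices $S$ and $T$, direct substitution shows that the solutions of $[I\ \ S\epsilon]X=0$, $X\begin{bmatrix}I\\T\epsilon\end{bmatrix}=0$ are exactly
$$\begin{bmatrix}0&-SZ\epsilon\\-ZT\epsilon&Z+Z'\epsilon\end{bmatrix}, \tag{4.1}$$
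with $Z,Z'$ arbitrary quaternion matrices.

**Part 1.** The rule returns $X-\Pi X$, where $X$ is any solution and $\Pi$ is the orthogonal projection onto the solutions of the homogeneous system. It suffices to show that $\Pi$ has norm $O(\log 2n)$ with respect to $\|\cdot\|$.

We may multiply $A$ on the left by an invertible dual matrix and on the right by a quaternion unitary. First make $A_0=\operatorname{diag}(I,0)$. A left factor $I+Z\epsilon$ then clears the first block column of $A_1$. Reduce the lower right block of $A_1$ to $\operatorname{diag}(I,0)$ in the same way as $A_0$, and clear the entries above its identity block. The nonzero rows now have the form
$$\begin{bmatrix}I&0&F\epsilon\\0&I\epsilon&0\end{bmatrix}.$$
By the singular value decomposition of $F$, and up to zero rows, $A$ becomes a direct sum of blocks of four types: $[1\ \ s\epsilon]$ with $s>0$, $[1]$, $[\epsilon]$ and $[0]$. Reduce $C^*$ likewise, calling its parameters $t_j$.

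The homogeneous system splits over pairs of blocks. For each pair it consists of equations with real coefficients in at most eight quaternion unknowns. Group the rows of $X$ by the type of their block and their position in it, and do the same for the columns. This cuts $X_0$ and $X_1$ into at most $50$ submatrices. The projection $\Pi$ is a sum of at most $50^2$ maps, each of which multiplies one submatrix entrywise by real numbers in $[-1,1]$ and moves it to the position of another.

If at most one of the two types has a parameter, the multiplier depends only on the row or only on the column, so its norm is at most $1$. If both have parameters, then by (4.1) the multipliers are $0$, $1$ and
$$\frac{w_aw_b}{\sigma_i+\tau_j},\qquad w=(1,-s_i,-t_j),\quad\sigma_i=\tfrac12+s_i^2,\quad\tau_j=\tfrac12+t_j^2 .$$
Up to bounded diagonal scalings, each of the latter is $\sqrt{\sigma_i\tau_j}/(\sigma_i+\tau_j)$, or $\sigma_i/(\sigma_i+\tau_j)$, or $1$ minus this last one. We have
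$$\frac{\sqrt{\sigma\tau}}{\sigma+\tau}=\int_0^\infty\sqrt\sigma e^{-\sigma\lambda}\sqrt\tau e^{-\tau\lambda}\,d\lambda,\qquad\frac\sigma{\sigma+\tau}=\int_0^\infty\frac{\mathbf 1[\sigma>\lambda\tau]}{(1+\lambda)^2}\,d\lambda .$$

The first multiplier has norm at most $1/2$ by Cauchy–Schwarz. The second is an average of truncations to staircase patterns. Halving the rows splits a staircase into one rectangle and a direct sum of two smaller staircases. By induction, each truncation has norm at most $1+\lceil\log_2n\rceil$. This proves (1).

**Part 2.** Put $t=2N$, $S=\operatorname{diag}(t^{2i})$ and $T=\operatorname{diag}(t^{2j+1})$, where $1\le i,j\le N$. Take $A=[I\ \ S\epsilon]$ and $C=[I\ \ T\epsilon]^T$. For a real $N\times N$ matrix $K$, take $B=[0\ \ K\epsilon]$ and $D=0$. By (4.1), the solutions are
$$\begin{bmatrix}0&(K-SZ)\epsilon\\-ZT\epsilon&Z+Z'\epsilon\end{bmatrix},$$
and $Z=Z'=0$ shows that $\mu\le\|K\|$.

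A rule of loss $\kappa$ chooses $Z=Z(K)$ linearly. Let $\Psi(K)$ be the entrywise real part of $K-SZ(K)$, so that $\|\Psi(K)\|\le\kappa\|K\|$. Let $e_{ij}$ be the matrix units, and put $m_{ij}=\Psi(e_{ij})_{ij}$.

If $i\le j$, the lower left block gives $|Z(e_{ij})_{ij}|\,t^{2j+1}\le\kappa$, so $|m_{ij}-1|\le\kappa/t$. If $i>j$, the choice $Z=t^{-2i}e_{ij}$, $Z'=0$ shows that $\mu\le2/t$, so $|m_{ij}|\le2\kappa/t$.

The average of $\Delta\Psi(\Delta K\Delta')\Delta'$ over all diagonal sign matrices $\Delta,\Delta'$ is the entrywise product of $K$ with $(m_{ij})$. This multiplier therefore has norm at most $\kappa$. Its entries differ from those of triangular truncation by at most $\kappa/N$, so the two maps differ in norm by at most $\kappa$. Hence $2\kappa\ge c\log N$. ∎

### 4.2. Infinitesimals of higher order

Let $W=\mathbb R\oplus\mathfrak m$ be a commutative real algebra, where $\mathfrak m$ is a nilpotent ideal with basis $\epsilon_1,\dots,\epsilon_g$. In this subsection matrices have entries in $\mathbb H\otimes W$. We write $X=X_0+\sum_iX_i\epsilon_i$ and use the norm $\|X\|=\max_i\|X_i\|$. For $\mathbb{DQ}$ this is within a factor $2$ of the previous norm. Define
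$$\mu_r=\sup_{U,V}\mu(UA,UB,CV,DV),$$
where $U$ has $r$ rows and $V$ has $r$ columns. Clearly $\mu_r\le\mu$.

**Theorem 4.2.**

1. *If $\mathfrak m^2=0$, then $\mu\le3\sqrt{2(g+1)}\,\mu_{g+1}$ for every consistent system (1.1).*
2. *If $\mathfrak m^2\ne0$, then for every $r$ the ratio $\mu/\mu_r$ is unbounded on consistent systems of a fixed size, which depends only on $r$ and $g$.*

Statement (2) covers $\mathbb H[\epsilon]/(\epsilon^\nu)$ for $\nu\ge3$, and the hyper-dual quaternions $\mathbb H[\epsilon_1,\epsilon_2]/(\epsilon_1^2,\epsilon_2^2)$. A related difference between two and three terms is ElMursi's example [8] showing that Lemma 2.4 has no exact three-term version.

We need a fact on bivariate interpolation. Identify a real $3h\times3h$ matrix $Y$ with the polynomial $\sum Y_{ab}x^ay^b$, where $0\le a,b<3h$. For $i=0,1,2$, let $\mathcal N_i$ be the span of the polynomials $(x-i)^a(y-i)^b$ with $a+b\ge2h$ and $a,b<3h$. The rank of a linear functional $\phi$ means the rank of the matrix $(\phi(x^ay^b))$. The proof below is an instance of the Horace method [9].

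**Lemma 4.3.** *The triples of linear functionals with $\phi_i(\mathcal N_i)=0$ and $\phi_0+\phi_1+\phi_2=0$ form a one-dimensional space. In a nonzero triple, each $\phi_i$ has rank $2h$.*

*Proof.* One such triple is
$$\phi_i(f)=\operatorname*{Res}_{z=i}\frac{f(z,z)}{\big(z(z-1)(z-2)\big)^{2h}} .$$
The residues sum to zero because $\deg f(z,z)\le6h-2$. In the bases $(x-i)^a$ and $(y-i)^b$, the matrix of $\phi_i$ vanishes for $a+b\ge2h$ and is nonzero for $a+b=2h-1$. So it has rank $2h$.

Now take any such triple. All multiples of $(x-y)^{2h}$ lie in every $\mathcal N_i$. Suppose that $0\le j<2h$ and that every $\phi_i$ kills the multiples of $(x-y)^{j+1}$. Then
$$\phi_i\big((x-y)^jf\big)=\psi_i\big(f(z,z)\big)$$
for functionals $\psi_i$ on the polynomials of degree at most $6h-2j-2$, and $\sum_i\psi_i=0$. Taking $f=(x-i)^a(y-i)^b$ shows that $\psi_i$ kills $(z-i)^d$ for $d\ge2h-j$. Hence $\psi_i$ is a combination of the derivatives at $i$ of order less than $2h-j$.

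These are $6h-3j$ functionals on a space of dimension $6h-2j-1$. By Hermite interpolation they are independent if $j\ge1$, and they satisfy exactly one relation if $j=0$. Descending induction on $j$ finishes the proof. ∎

*Proof of Theorem 4.2.*

**Part 1.** Put $r=g+1$. By homogeneity we may assume $\mu_r\le1$. Here let $\vec X$ be the block column of $X_0,\dots,X_g$, and let $\widehat A$ be the quaternion matrix with $\overrightarrow{AX}=\widehat A\vec X$. For a quaternion row $w=[w_0\ \cdots\ w_g]$, let $U_w$ be the matrix with rows $w_0,\dots,w_g$.

The equation $U_wAY=U_wB$ has a solution with $\|Y\|\le1$. It satisfies $w\widehat A\vec Y=w\vec B$, so $|w\vec B|\le\sqrt r\,|w\widehat A|$. By Lemma 2.2 there is $X'$ with $AX'=B$ and $\|\vec{X'}\|\le\sqrt r$.

Define $\Sigma$ by $\vec\Sigma=I-\widehat A^\dagger\widehat A$. Then $A\Sigma=0$ and $\|\Sigma\|\le1$. For each quaternion row $x$ there is a $w$ with $[x\ 0\ \cdots\ 0]=x\Sigma_0+w\widehat A$. For this $w$,
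$$U_wAZ=0\quad\Longrightarrow\quad xZ_0=x\Sigma_0\vec Z .$$
The same construction on the right gives $X''$ with $X''C=D$, a matrix $\Theta$ with $\Theta C=0$, and a test matrix $V$ with $r$ columns for each quaternion column $y$, with the corresponding bounds.

Let $Y$ solve the subsystem given by $U_w$ and $V$, with $\|Y\|\le1$. Writing $X'-X''=(X'-Y)+(Y-X'')$, we get
$$|x(X_0'-X_0'')y|\le2\sqrt r\,\big(|x\Sigma_0||y|+|x||\Theta_0y|\big).$$
By Lemma 2.4, $X_0'-X_0''=\Sigma_0K_1+K_2\Theta_0$ with $\|K_i\|\le2\sqrt r$. Replace $X'$ by $X'-\Sigma K_1$ and $X''$ by $X''+K_2\Theta$. They still solve their equations and have norms at most $3\sqrt r$, and now $X'-X''$ has entries in $\mathbb H\otimes\mathfrak m$.

Put $X=A_0^\dagger A_0X'+(I-A_0^\dagger A_0)X''$. Since $\mathfrak m^2=0$,
$$A(X-X')=A_0(I-A_0^\dagger A_0)(X''-X')=0,$$
$$(X-X'')C=A_0^\dagger A(X'-X'')C=A_0^\dagger(BC-AD)=0 .$$
So $X$ solves (1.1), and $\|X\|\le3\sqrt{2r}$.

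**Part 2.** By polarization there is $e\in\mathfrak m$ with $e^2\ne0$. Let $\nu\ge3$ be least with $e^\nu=0$. Put $h=4(g+1)r$. Fix a nonzero triple $(\phi_i)$ from Lemma 4.3 and a matrix $M$ with $\phi_1(M)=1$. Let $s,t\ge1$ be parameters. Below, $c$ denotes constants independent of $s,t$ and of the subsystem, while $c_t$ may also depend on $t$.

Let $P_i$ be the invertible matrix whose column $a$ holds the coefficients of $t^{a-h}(x-i)^a$, for $0\le a<3h$. Then $P_iKP_i^T$ is the polynomial $\sum K_{ab}t^{a+b-2h}(x-i)^a(y-i)^b$. Hence
$$|\phi_i(P_iKP_i^T)|\le\frac ct\|K\|,\qquad\|P_i^{-1}ZP_i^{-T}\|\le c\|Z\|\quad(Z\in\mathcal N_i). \tag{4.2}$$

Take
$$A=e^{\nu-3}\begin{bmatrix}P_0&seP_1&s^2e^2P_2\end{bmatrix},\qquad C=e^{\nu-3}\begin{bmatrix}P_2&seP_1&s^2e^2P_0\end{bmatrix}^T .$$
Write $X=(X^{ij})_{0\le i,j\le2}$ and $Y^{ij}=P_iX^{ij}P_{2-j}^T$. Choose $B$ and $D$ so that (1.1) is solved by $Y^{11}=eM$, with all other blocks zero. For $X$ with entries in $\mathbb R[e]$, the system becomes
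$$\sum_i(se)^iY^{ij}\equiv\delta_{j1}se^2M,\qquad\sum_j(se)^jY^{ij}\equiv\delta_{i1}se^2M\pmod{e^3}, \tag{4.3}$$
for all $j$ and all $i$, respectively.

*Every solution is large.* Choose a linear functional $\lambda$ on $W$ with $\lambda(e^j)=\delta_{j,\nu-1}$. The map
$$w\mapsto\sum_{j<\nu}\lambda(e^{\nu-1-j}w)\,e^j$$
is an $\mathbb R[e]$-linear projection of $W$ onto $\mathbb R[e]$. Applying it and taking real parts sends solutions to solutions, and increases norms by at most a factor $c$. So we may assume $Y^{ij}=\sum_dY^{ij}_de^d$ with real coefficients.

From (4.3),
$$Y^{02}_1+sY^{12}_0=0,\qquad Y^{10}_2+sY^{11}_1+s^2Y^{12}_0=sM,$$
and the same equations hold with the superscripts reversed. Therefore
$$M-Y^{11}_1=s^{-1}Y^{10}_2-Y^{02}_1=s^{-1}Y^{01}_2-Y^{20}_1 .$$
Apply $\phi_1$, $\phi_0$ and $\phi_2$ to these three expressions, in that order, and add. The sum is zero, so (4.2) gives
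$$1\le(c/t+c_t/s)\,\|X\| .$$
Thus $\mu\ge t/c$ once $s$ is large in terms of $t$.

*Every subsystem has a small solution.* Any $r$ rows over $\mathbb H\otimes W$ are combinations of $h$ orthonormal real rows, and similarly for columns. So it suffices to treat real $U$ with $h$ orthonormal rows and real $V$ with $h$ orthonormal columns.

Consider the linear map
$$(Y,Z_0,Z_1,Z_2)\mapsto\big(U(Y+Z_i)V\big)_{i=0,1,2},\qquad Z_i\in\mathcal N_i .$$
A nonzero functional vanishing on its image would give a nonzero triple as in Lemma 4.3, with ranks at most $h$. So the map is onto. The pairs $(U,V)$ form a compact set, so we can solve
$$U(Y+Z_i)V=\delta_{i1}UMV$$
with $\|Z_i\|\le c$. In particular, $-UZ_0V=U(M-Z_1)V=-UZ_2V$.

With $\Pi=U^TU$, put
$$H=-\Pi Z_0+(I-\Pi)(M-Z_1),\qquad H'=\Pi(M-Z_1)-(I-\Pi)Z_2 .$$
Then
$$U(Z_0+H)=0,\qquad U(Z_1+H'-M)=0,\qquad(Z_1+H-M)V=0,\qquad(Z_2+H')V=0 .$$
Set $Y^{i,2-i}=eZ_i$, $Y^{12}=s^{-1}H$, $Y^{21}=s^{-1}H'$, and let the other blocks be zero. The four identities say that the first equations in (4.3) hold after left multiplication by $U$, and the second after right multiplication by $V$. By (4.2), this solution of the subsystem has norm at most $c+c_t/s$.

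So for every $t$ and all sufficiently large $s$, we have $\mu_r\le c$ and $\mu\ge t/c$. ∎

## 5. Numerical example

**Example 5.1.** Take
$$A=\begin{bmatrix}1&2\mathbf i\epsilon\end{bmatrix},\quad B=\begin{bmatrix}0&(10\mathbf i-4\mathbf j)\epsilon\end{bmatrix},\quad C=\begin{bmatrix}1\\2\mathbf j\epsilon\end{bmatrix},\quad D=\begin{bmatrix}0\\(4\mathbf i+10\mathbf j)\epsilon\end{bmatrix}.$$
Then $AD=BC=0$, $G=0$ and $E=16$. Hence $\omega(u,v)=16u_0v_0$, and
$$p(u)^2=(5\rho^2-116)|u_0|^2+\rho^2|u_1|^2,\qquad p(u\epsilon)=\rho|u_0| .$$
The same formulas hold for $q$.

Condition (3.1) holds exactly when $\rho\ge\sqrt{116/5}\approx4.817$, which is the least norm for either equation alone. Condition (3.2) is most restrictive when $u_1=v_1=0$. It then reads
$$16\le2\sqrt{5\rho^2-116},$$
that is, $\rho\ge6$. By Theorem 3.1, $\mu=6$. Indeed,
$$X=\begin{bmatrix}0&(2\mathbf i-4\mathbf j)\epsilon\\(4\mathbf i+2\mathbf j)\epsilon&4\end{bmatrix}$$
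solves (1.1), and $\|X\|=\sqrt{16+20}=6$. Here $\gamma=4$, so Corollary 3.2 gives the bounds $4.81<\mu<7.22$.

## 6. Conclusion

The least operator norm of a solution of (1.1) over the dual quaternions is determined by subsystems with one row and one column. Beyond $AD=BC$ and the two classical one-sided inequalities, the only constraint is (3.2), which measures the second-order term $B_1C_1-A_1D_1$. The criterion also applies to $\eta$-Hermitian solutions and to bounded operators. Linear solution formulas lose a logarithmic factor in the worst case. When $\mathfrak m^2\neq0$, no fixed number of rows and columns controls the least norm, even up to a constant. We have not parametrized all solutions of least norm, nor found the best constants in Theorems 4.1 and 4.2.
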